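\documentclass[12pt,letterpaper]{amsart}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{factA}{Fact A}
\newtheorem*{factB}{Fact B}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[]{Approximating max-min linear programs \\ with constant-depth circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a bounded-degree max-min LP with at most $\Delta_I$ variables in each constraint and at most $\Delta_K$ variables in each objective. Local algorithms achieve every approximation ratio above $\rho=\Delta_I(1-1/\Delta_K)$ and none below it. A local algorithm is a special kind of constant-depth circuit, and we ask whether $\rho$ limits such circuits in general. It does if the fan-in is bounded, and it does if a polynomial-size circuit has to read the network from its input. Without these two restrictions the threshold disappears: for all $\varepsilon,\eta>0$, every bounded-degree network with $n$ nodes has a circuit of constant depth and size $O(n^{1+\eta})$ that maps the coefficients to a $(1+\varepsilon)$-approximate solution. If the network is part of the input, depth $O(\log\log n)$ and polynomial size suffice. Both results come from a multiplicative weights algorithm whose number of rounds does not depend on $n$.
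\end{abstract}

\maketitle

\section{Introduction}

This work concerns the approximability of max-min linear programs by Boolean circuits of small depth. We want to know whether the approximation threshold of local algorithms is a limit on constant-time computation as such. Our circuits are deterministic, and the guarantees hold for every input.

\subsection{Local algorithms and circuits}

In a \emph{local algorithm}, the output of a node is determined by the input within a constant distance of it. Flor\'een, Kaski, Musto and Suomela~\cite{FKMS} introduced the study of local algorithms for max-min LPs and proved that no local approximation scheme exists. As one motivation for the model, they pointed out that a local algorithm yields a circuit of constant depth and bounded fan-in, that is, an NC$^0$ circuit.

The converse fails, since a wire need not follow a link of the network. An AC$^0$ circuit, which has constant depth, polynomial size and unbounded fan-in, can even combine the whole input in a single gate. On the other hand, it cannot compute the parity of its input~\cite{Ajtai83}. We ask what approximation ratios these circuits can achieve.

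\subsection{Max-min linear programs}

Let $V$, $I$ and $K$ be disjoint, finite, nonempty sets of \emph{agents}, \emph{resources} and \emph{parties}. Given nonnegative matrices $A=(a_{iv})$ and $C=(c_{kv})$, the task is to
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{maximise } && \omega=\min_{k\in K}\sum_{v\in V}c_{kv}x_v\\
&\text{subject to } && Ax\le\one,\quad x\ge0.
\end{aligned}
\end{equation}
The optimum is denoted by $\omega^*$. The \emph{network} $\G$ has the node set $V\cup I\cup K$, an edge $iv$ whenever $a_{iv}>0$, and an edge $kv$ whenever $c_{kv}>0$. It has $n$ nodes. For $j\in I\cup K$, let $V_j$ be the set of neighbours of $j$. We assume that every $V_j$ is nonempty and that every agent is adjacent to a resource.

All degrees are at most a constant $\Delta$. In particular, $|V_i|\le\Delta_I$ for $i\in I$ and $|V_k|\le\Delta_K$ for $k\in K$, where $2\le\Delta_I,\Delta_K\le\Delta$. We write
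\[
\rho=\Delta_I(1-1/\Delta_K).
\]
As in~\cite{FKMS}, the input has constant size per node: the nonzero coefficients belong to a fixed finite set $\Gamma$. By scaling we assume $\min\Gamma\ge1$, so every feasible $x$ lies in $[0,1]^V$.

\subsection{Circuit setting}

A circuit consists of AND, OR and NOT gates, and its \emph{size} is the number of wires. The fan-in is unbounded unless we say otherwise. We distinguish two settings.

A \emph{wired} circuit is built for one network. Its input is the list of nonzero coefficients. A \emph{generic} circuit is built for given values of $|V|$, $|I|$ and $|K|$. Its input consists of all entries of $A$ and $C$, and it must work for every network that obeys the degree bounds. No uniformity is required in either setting.

\subsection{Approximation}

A circuit outputs each $x_v$ in binary, with a constant number of digits. Its \emph{approximation ratio} is $\alpha\ge1$ if the output is always feasible and has value at least $\omega^*/\alpha$.

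\subsection{Contributions}

The table gives the infimum of the ratios achievable in constant depth and polynomial size.
\begin{center}
\begin{tabular}{lc}
\hline
wired circuits, bounded fan-in & $\rho$\\
generic circuits, unbounded fan-in & $\rho$\\
wired circuits, unbounded fan-in & $1$\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:inapprox} proves the lower bounds in the first two rows. Section~\ref{sec:approx} proves the third row, which is our main result, with circuits of almost linear size. It also gives generic circuits of depth $O(\log\log n)$ for every ratio above $1$.

\section{Applications}

In the sensor network application of~\cite{FKMS}, the links are determined when the devices are deployed, while the coefficients describe energy costs and reserves that may change. This is the wired setting. Our result says that near-optimal data flows can be recomputed from scratch in constant parallel time, whatever the topology. The constants are large, and we make no claim of practicality.

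The algorithm also handles sparse systems of inequalities with coefficients of both signs (Proposition~\ref{prop:system}). For example, fix a bounded-degree graph and let the input select a subgraph. Split each selected edge fractionally between its endpoints. The least possible maximum load of a vertex equals the largest edge-to-vertex ratio of a subgraph of the selection~\cite{Charikar}. Trying constantly many load bounds and checking the results, an AC$^0$ circuit finds this density within any constant additive error.

\section{Related work}

Packing LPs with bounded degrees and bounded coefficients have a local approximation scheme~\cite{KMW}. For max-min LPs, the lower bound of~\cite{FKMS} was raised to $\rho$ in~\cite{FHKS}. A local algorithm with ratio $\rho+\varepsilon$, for any $\varepsilon>0$, was given in~\cite{FKKS}. Its outputs are functions of constant-radius neighbourhoods, so after rounding it supplies the upper bounds in the first two rows of the table.

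Ratio $1+\varepsilon$ is achieved in polylogarithmic depth by the mixed packing and covering algorithms of Young~\cite{Young} and Mahoney et al.~\cite{MRWZ}. Recent distributed solvers appear in~\cite{BGW,dV}. These methods allow unbounded degrees, which we do not. Their iteration bounds grow at least logarithmically with $n$, and we know of no earlier constant-depth or $O(\log\log n)$-depth circuit that beats $\rho$. For a different search problem, that of nearly satisfying a satisfiable 3-CNF formula, Yoshida and Zhang~\cite{YZ} rule out constant-depth circuits.

Our algorithm uses multiplicative weights, as~\cite{Young} does. Keeping a separate distribution at every node, so that the regret does not involve the number of nodes, is an idea from Markov decision processes~\cite{EKM,NJG}. Reweighting transitions by a Perron vector is the classical Doob transform; see also~\cite{Todorov}. What we add is that feasibility of the LP bounds the norm of a symmetric matrix, which lets a constant number of such transforms solve the LP.

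We use two known results on circuits. Here $\log$ is the binary logarithm.

\begin{factA}[Approximate counting~\cite{Ajtai83,ABO}]
There are absolute constants $d_0$ and $c_0$ such that, for all large $m$ and every $t$, some circuit of depth $d_0$ and size $m^{c_0}$ rejects all $m$-bit strings with at most $t$ ones and accepts all those with at least $t+m/\log m$ ones.
\end{factA}

\begin{factB}[Permutation products~\cite{Ajtai89,BIP}]
Let $r=r(N)\le\log N$ tend to infinity. No family of circuits of constant depth and polynomial size decides, given the matrices of permutations $\sigma_1,\dots,\sigma_r$ of $\{1,\dots,N\}$, whether $\sigma_r\cdots\sigma_1(1)=1$.
\end{factB}

Fact~B is the lower bound for distance-$r$ connectivity on layered graphs whose consecutive layers are joined by perfect matchings.

\section{Inapproximability}\label{sec:inapprox}

Neither long wires nor large gates are enough on their own to improve on local algorithms.

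\begin{theorem}\label{thm:nc}
Let $1\le\alpha<\rho$. There are a two-element set $\Gamma$ and arbitrarily large networks on which every wired circuit with ratio $\alpha$ has an output bit that depends on $\Omega(n)$ coefficients. With fan-in two, the depth is therefore at least $\log n-O(1)$.
\end{theorem}

\begin{theorem}\label{thm:generic}
Let $1\le\alpha<\rho$. No family of generic circuits of constant depth and polynomial size has ratio $\alpha$, even if $\Gamma=\{1\}$.
\end{theorem}

\subsection{Proof outline}

In both proofs every agent has one resource and one party. We view the agents as the edges of a bipartite multigraph on $I\cup K$. A resource is \emph{full} if its degree is $\Delta_I$, and a party is \emph{full} if its degree is $\Delta_K$.

If all coefficients are $1$ and all nodes of some component are full, then summing over that component shows that
\begin{equation}\label{eq:low}
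\text{every feasible solution gives some party at most }\Delta_K/\Delta_I.
\end{equation}
We compare such an instance with one whose optimum is about $\Delta_K-1$, following the two-instance arguments of~\cite{FKMS,FHKS}. For Theorem~\ref{thm:nc}, we change the coefficients that the agents of a poorly served party do not read. For Theorem~\ref{thm:generic}, we turn the component into a forest one edge at a time, and show that noticing a single step would contradict Fact~B. Hiding a hard function in the layers of isomorphic neighbourhoods is a technique of Anderson et al.~\cite{AMSS}.

\subsection{Construction of an expanding network}

Choose $\varepsilon\in(0,1)$ with
\begin{equation}\label{eq:eps}
(1-\varepsilon)(\Delta_K-1-\varepsilon)>\alpha\Delta_K/\Delta_I.
\end{equation}
Let $m$ be a large multiple of $\Delta_I\Delta_K$. Divide $m$ agents into parties of size $\Delta_K$, and divide them uniformly at random into resources of size $\Delta_I$. We claim that for a small constant $\delta>0$, with positive probability,
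\begin{equation}\label{eq:expand}
\text{any $s\le\delta m$ parties meet at least $(\Delta_K-1-\varepsilon)s$ resources.}
\end{equation}

This is the usual first-moment calculation. Reveal the resources of the $\Delta_Ks$ agents of $s$ given parties one by one. Conditioned on the past, each has been seen before with probability at most $\phi=2\Delta_I\Delta_Ks/m\le1$. A violation needs more than $(1+\varepsilon)s$ repetitions. Hence \eqref{eq:expand} fails with probability at most
\[
\sum_{1\le s\le\delta m}(em/s)^s\,2^{\Delta_Ks}\phi^{(1+\varepsilon)s}
\le\sum_{s\ge1}(c\,\delta^\varepsilon)^s,
\]
where $c$ depends only on $\Delta_I$ and $\Delta_K$. This is less than $1$ for small $\delta$. Fix a network that satisfies \eqref{eq:expand}.

\subsection{Two instances on this network}

Let $M=\lceil\Delta_I/\varepsilon\rceil$ and $\Gamma=\{1,M\}$. Run the circuit with all coefficients equal to $1$, and let $k$ be a party given by \eqref{eq:low}. Suppose that the outputs of the agents in $V_k$ together depend on at most $\delta m-1$ coefficients. Let $S$ consist of $k$ and all parties that own one of these coefficients.

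Change the coefficients of every party outside $S$ to $M$. The party $k$ still receives at most $\Delta_K/\Delta_I$. By \eqref{eq:expand} and the fractional form of Hall's theorem, some feasible $y$ gives each party in $S$ at least $\Delta_K-1-\varepsilon$. The vector $(1-\varepsilon)y+(\varepsilon/\Delta_I)\one$ is feasible as well, and it gives each party outside $S$ at least $\Delta_K$. The optimum is thus at least the left side of \eqref{eq:eps}, a contradiction.

So the constantly many output bits of $V_k$ together depend on $\Omega(n)$ coefficients. This proves Theorem~\ref{thm:nc}.

\subsection{Construction of a chain of instances}

From now on all coefficients are $1$. In a forest whose parties are all full, the optimum is at least $\Delta_K-1$: root each tree at a party and give every resource to its parent.

Suppose that Theorem~\ref{thm:generic} fails. Append to the circuit a test of whether every party receives more than $\Delta_K/\Delta_I$. The result is a circuit $\mathcal{D}$ of constant depth and polynomial size. It accepts these forests, because $\alpha<\rho$. By \eqref{eq:low}, it rejects every graph with a component of full nodes.

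Biregular bipartite graphs of arbitrarily large girth exist~\cite{FLSUW}. For large $N$, let $r$ be the largest integer for which there is a graph $Q$ with all nodes full, girth greater than $2r$, and $m\le\log N$ edges. Then $r\le\log N$ and $r\to\infty$.

Let $P$ be a tree with a central edge $u^\circ w^\circ$, where $u^\circ$ is a resource. We require that all its parties are full, as are all its nodes within distance $r$ of $u^\circ$ or $w^\circ$. We can take $P$ to have $2^{O(r)}$ nodes.

Put $G_0=Q$. To obtain $G_{t+1}$ from $G_t$, take the $(t+1)$st edge $uw$ of $Q$, where $u$ is a resource, and a new copy of $P$. Replace $uw$ and $u^\circ w^\circ$ by $uw^\circ$ and $u^\circ w$. Degrees are preserved, every $G_t$ has girth greater than $2r$, and $G_m$ is a forest.

Let $H_t$ be the disjoint union of $G_t$ and $N+m-t$ copies of $P$. The graphs $H_0,\dots,H_m$ have equally many agents, resources and parties, and their size is polynomial in $N$. Let $\pi_t$ be the probability that $\mathcal{D}$ accepts $H_t$ when these three sets are numbered uniformly at random. Since $\pi_0=0$ and $\pi_m=1$, we can fix $t$ with
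\begin{equation}\label{eq:gap}
\pi_{t+1}-\pi_t\ge1/m.
\end{equation}

\subsection{Embedding a permutation product}

Consider $N$ parts of $H_t$. Part $1$ is $G_t$, with the $(t+1)$st edge of $Q$ marked. Parts $2,\dots,N$ are copies of $P$, with the central edge marked.

In each part, take the non-backtracking walks of length at most $r$ that begin by crossing the marked edge from its resource $u$ to its party $w$. By the girth and fullness conditions, they trace out the same tree $F$ in every part. Give $u$ level $0$, give $w$ level $1$, and so on. Nodes at levels $1,\dots,r-1$ have no edges outside $F$. Write $z_a$ for the copy of a node $z$ of $F$ in part $a$.

Let $\sigma_1,\dots,\sigma_r$ be given, and put $\sigma=\sigma_r\cdots\sigma_1$. For every edge $yz$ of $F$, with $y$ at level $s-1$ and $z$ at level $s$, and for every $a$, move the agent $y_az_a$ so that it joins $y_a$ to $z_{\sigma_s(a)}$. Each entry of the matrices of the resulting instance $H$ is a constant or an entry of one of the permutation matrices.

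To identify $H$, rename $z_a$ as $z_{\sigma_r\cdots\sigma_{s+1}(a)}$ for every $z$ at a level $s$ with $1\le s<r$. This restores all the moved edges except the marked ones, which become $u_aw_{\sigma(a)}$.

If $\sigma(1)=1$, the halves of the copies of $P$ are only permuted among themselves, so $H$ is isomorphic to $H_t$. Otherwise $u_1$ and $w_1$ each receive one half of $P$, and the remaining halves form $N-2$ copies of $P$. Then $H$ is isomorphic to $H_{t+1}$.

\subsection{The contradiction}

Apply $\mathcal{D}$ to $N^3$ independent random renumberings of $H$. For a fixed input $\sigma_1,\dots,\sigma_r$, the accepted fraction is within $1/(4m)$ of its mean except with probability $2\exp(-N^3/(8m^2))$, by Hoeffding's inequality. There are only $(N!)^r$ inputs, so one choice of renumberings works for all of them.

By \eqref{eq:gap}, the fractions in the two cases are then separated by at least $1/(2m)\ge1/\log N^3$. Fact~A distinguishes them in constant depth and polynomial size. This contradicts Fact~B and proves Theorem~\ref{thm:generic}.

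\section{Approximability}\label{sec:approx}

Theorem~\ref{thm:nc} shows that, below the ratio $\rho$, a single output may have to depend on a constant fraction of the input. Nevertheless, constant depth is enough.

\begin{theorem}\label{thm:main}
For all $\Delta$, $\Gamma$ and $\varepsilon,\eta>0$ there are constants $d$ and $c$ such that every network has a wired circuit of depth $d$, size at most $cn^{1+\eta}$, and approximation ratio $1+\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:loglog}
For all $\Delta$, $\Gamma$ and $\varepsilon>0$ there are generic circuits of depth $O(\log\log n)$, polynomial size, and approximation ratio $1+\varepsilon$.
\end{theorem}

We do not determine the optimal depth of generic circuits. By Theorem~\ref{thm:generic}, it is unbounded when $1+\varepsilon<\rho$.

It is convenient to treat resources and parties alike. A \emph{system} is a bipartite graph on agents $V$ and \emph{rows} $J$, with $n$ nodes and all degrees between $1$ and $\Delta$. Each edge $jv$ carries an affine function $f_{jv}\colon[0,1]\to[-1,1]$ from a fixed finite set. Let $V_j$ and $J_v$ denote neighbourhoods, let $d_j=|V_j|$, and define
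\[
g_j(x)=\frac1{d_j}\sum_{v\in V_j}f_{jv}(x_v).
\]
The system is \emph{feasible} if some $x^*\in[0,1]^V$ has $g_j(x^*)\le0$ for all $j$.

\begin{proposition}\label{prop:system}
Fix $\Delta$, the finite set of functions, $\lambda\in(0,1/2]$ and $\eta>0$. For every such graph there is a circuit of constant depth and size $O(n^{1+\eta})$ that reads the functions $f_{jv}$ and outputs a vector $\bar x\in[0,1]^V$, with entries in a fixed finite set. If the system is feasible, then $g_j(\bar x)\le10\lambda$ for all $j$.
\end{proposition}

\subsection{Algorithm}

Each agent $v$ keeps weights $p_{jv}>0$ for $j\in J_v$, with $\sum_jp_{jv}\le1$. Initially $p_{jv}=1/\Delta$. Fix an integer $L\ge(\ln n)/(2\lambda^2)$. The algorithm runs for
\[
T=\lceil\lambda^{-2}\ln\Delta\rceil
\]
rounds, each consisting of three steps.

\emph{Step 1.} Each agent $v$ chooses $x_v\in\{0,1\}$ to minimise $\sum_{j\in J_v}p_{jv}f_{jv}(x_v)$. Define the $J\times V$ matrix $U$ by
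\begin{equation}\label{eq:U}
u_{jv}=\bigl(p_{jv}\,e^{\lambda f_{jv}(x_v)}/d_j\bigr)^{1/2}
\end{equation}
on the edges, and $u_{jv}=0$ elsewhere.

\emph{Step 2.} Put
\[
B=e^{-6\lambda^2}U^{\mathsf T}U,\qquad h=\sum_{\ell=0}^{L-1}B^\ell\one.
\]
Find any vector $\tilde h$ with $e^{-\lambda^2}h\le\tilde h\le e^{\lambda^2}h$.

\emph{Step 3.} The new weight $p'_{jv}$ is
\begin{equation}\label{eq:update}
\frac{u_{jv}\,(U\tilde h)_j}{(U^{\mathsf T}U\tilde h)_v},
\end{equation}
rounded down to an integer power of $e^{-\lambda^2}$. The numbers \eqref{eq:update} are positive and sum to $1$ over $j\in J_v$, so the new weights are admissible.

The output $\bar x$ is the average of the $T$ vectors chosen in Step~1. Only Step~2 is non-local, and it asks for no more than an estimate of a sum of nonnegative terms.

\subsection{The norm of $U$}

Assume that the system has a feasible point $x^*$. The next lemma is the only place where the analysis uses $x^*$.

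\begin{lemma}\label{lem:norm}
In every round, $\|Uy\|_2^2\le e^{5\lambda^2}\|y\|_2^2$ for all $y\in\mathbb{R}^V$.
\end{lemma}

\begin{proof}
On each edge, write $u_{jv}^2=\alpha_{jv}\beta_{jv}$ with
\[
\alpha_{jv}=\frac{e^{\lambda f_{jv}(x^*_v)}}{d_j},\qquad
\beta_{jv}=p_{jv}\,e^{\lambda(f_{jv}(x_v)-f_{jv}(x^*_v))}.
\]
We use $e^z\le1+z+z^2$ for $|z|\le1$. Feasibility gives
\[
\sum_{v\in V_j}\alpha_{jv}\le1+\lambda g_j(x^*)+\lambda^2\le1+\lambda^2.
\]
The function minimised in Step~1 is affine, so $x_v$ minimises it over all of $[0,1]$. Hence
\[
\sum_{j\in J_v}\beta_{jv}
\le1+\lambda\sum_{j\in J_v}p_{jv}\bigl(f_{jv}(x_v)-f_{jv}(x^*_v)\bigr)+4\lambda^2
\le1+4\lambda^2.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_j(Uy)_j^2
\le\sum_j\Bigl(\sum_{v\in V_j}\alpha_{jv}\Bigr)\Bigl(\sum_{v\in V_j}\beta_{jv}y_v^2\Bigr)
\le(1+\lambda^2)(1+4\lambda^2)\sum_vy_v^2.\qedhere
\]
\end{proof}

It follows that $B$ has spectral norm at most $e^{-\lambda^2}$. Therefore
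\begin{equation}\label{eq:decay}
0\le(B^\ell\one)_v\le\sqrt n\,e^{-\lambda^2\ell}\quad\text{for all $v$ and $\ell$}.
\end{equation}
By the choice of $L$ we have $B^L\one\le\one$, and so $Bh=h-\one+B^L\one\le h$. As $U$ is nonnegative,
\begin{equation}\label{eq:super}
U^{\mathsf T}U\tilde h\le e^{7\lambda^2}Bh\le e^{7\lambda^2}h\le e^{8\lambda^2}\tilde h.
\end{equation}

\subsection{Constraints}

Fix a row $j$, and let $\operatorname{GM}$ denote the geometric mean over $v\in V_j$. By \eqref{eq:update}, \eqref{eq:super} and the rounding rule,
\begin{equation}\label{eq:lower}
p'_{jv}\ge e^{-9\lambda^2}\,\frac{u_{jv}\,(U\tilde h)_j}{\tilde h_v}.
\end{equation}
The inequality of arithmetic and geometric means gives
\[
(U\tilde h)_j\ge d_j\operatorname{GM}(u_{jv})\operatorname{GM}(\tilde h_v).
\]
When we take geometric means in \eqref{eq:lower}, the vector $\tilde h$ cancels:
\[
\operatorname{GM}(p'_{jv})
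\ge e^{-9\lambda^2}\operatorname{GM}(d_ju_{jv}^2)
\overset{\eqref{eq:U}}{=}e^{\lambda g_j(x)-9\lambda^2}\operatorname{GM}(p_{jv}).
\]
The quantity $\operatorname{GM}(p_{jv})$ starts at $1/\Delta$ and never exceeds $1$. Multiply the inequalities of all rounds. Since $g_j$ is affine, we get $\lambda Tg_j(\bar x)-9\lambda^2T\le\ln\Delta$, that is,
\[
g_j(\bar x)\le9\lambda+\frac{\ln\Delta}{\lambda T}\le10\lambda.
\]

We also need the weights to have short descriptions. As $(U\tilde h)_j\ge u_{jv}\tilde h_v$, inequality \eqref{eq:lower} implies
\[
p'_{jv}\ge e^{-9\lambda^2}u_{jv}^2\ge p_{jv}/(e^3\Delta).
\]
All weights are thus at least $(e^3\Delta)^{-T-1}$. Consequently $p_{jv}$ and $u_{jv}$ range over finite sets that depend neither on $n$ nor on $\eta$. The circuit represents them exactly, by their indices in these sets.

\subsection{Estimating a sum}

The next lemma is a weighted form of approximate counting. The use of exponential random variables to estimate sums follows Cohen~\cite{Cohen}.

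\begin{lemma}\label{lem:sum}
Fix $\theta>0$. Let $z_1,\dots,z_N$ be nonnegative functions of a common Boolean input, each depending on at most $b\ge1$ bits, and let $\tau>0$. There is a circuit that outputs $0$ if $\sum_az_a\le\tau$ and outputs $1$ if $\sum_az_a\ge e^\theta\tau$. Its depth is an absolute constant, and its size is $O_\theta((N2^b)^{c_1})$ for an absolute constant $c_1$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_N$ be independent exponential random variables with mean $1$. Once they are fixed, the condition that $z_a>\tau E_a$ for some $a$ is a DNF with at most $N2^b$ terms. For a given input, this DNF is true with probability $1-\exp(-\sum_az_a/\tau)$. The probabilities in the two cases of the lemma are separated by a gap $3\kappa$, where $\kappa>0$ depends only on $\theta$.

Take $m$ independent copies of the DNF. At most $Nb$ input bits are relevant. By Hoeffding's inequality and a union bound, for some $m=O_\theta(Nb)$ we can fix the copies so that, on every input, the fraction of true copies is within $\kappa$ of its expectation. We may also assume that $m$ is large enough for Fact~A and that $1/\log m\le\kappa$. Fact~A then separates the two cases.
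\end{proof}

\subsection{The circuit}\label{ssec:circuit}

Let $\zeta>0$ be a small constant, and set
\[
R=\lceil\zeta\ln n\rceil,\qquad S=\lceil1/(2\lambda^2\zeta)\rceil,\qquad L=SR,\qquad\theta=\lambda^2/S.
\]
The vector $h$ is obtained from the zero vector by $S$ applications of the map
\begin{equation}\label{eq:stage}
y\longmapsto\sum_{\ell=0}^{R-1}B^\ell\one+B^Ry.
\end{equation}
We evaluate each application within a factor $e^{\pm\theta}$ in every coordinate. All terms are nonnegative, so the errors compound to at most $e^{\pm\lambda^2}$, as Step~2 requires.

By \eqref{eq:decay}, the coordinates to be estimated lie in $[1,Z]$, where $Z=O(\sqrt n)$. We represent them by points of the grid $1,e^\theta,e^{2\theta},\dots$, continued until it passes $Z$. The grid has $O(\log n)$ points, so an estimate occupies $\log\log n+O(1)$ bits.

Coordinate $v$ of \eqref{eq:stage} is a sum over the walks that start at $v$ and have an even length of at most $2R$. A walk of length $2\ell$ contributes $e^{-6\lambda^2\ell}$ times the product of the entries of $U$ on its edges. If $\ell=R$, this is also multiplied by the value of $y$ at its last node. There are $N\le\Delta^{2R+2}$ terms, and each depends on $b=O(R)+\log\log n+O(1)$ bits. Thus
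\[
N2^b=O(2^{c_2R}\log n),
\]
where $c_2$ does not depend on $\zeta$.

Apply Lemma~\ref{lem:sum} for all grid points $\tau$ in parallel, and select the least $\tau$ for which the answer is $0$. The sum is then less than $e^\theta\tau$. It is also more than $e^{-\theta}\tau$, because either $\tau=1$ or the answer at the preceding grid point was $1$. Choose $\zeta$ so that $2^{c_1c_2R}=O(n^{\eta/2})$. One coordinate of \eqref{eq:stage} now costs constant depth and size $O(n^\eta)$.

Each value computed in Step~1, in Step~3 or in the final average is a function of $O(\log\log n)$ bits. It has a DNF of polylogarithmic size. The whole circuit has depth $O(TS)$, which is constant, and size $O(n^{1+\eta})$.

If the system is infeasible, a weight or an estimate may leave its range. In that case the circuit substitutes an arbitrary value from the range. This completes the proof of Proposition~\ref{prop:system}.

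\subsection{Benefit}\label{ssec:benefit}

We return to the LP \eqref{eq:lp}. Put $\Lambda=\Delta\max\Gamma$. The vector $\one/\Lambda$ is feasible, and $1/\Lambda\le\omega^*\le\Lambda$. Choose $\delta\in(0,1/3)$ with $(1+\delta)/(1-3\delta)\le1+\varepsilon$, and let $\Omega$ be the finite set of numbers $(1+\delta)^s/\Lambda\le\Lambda$ for $s=0,1,\dots$.

For each $\omega\in\Omega$, form a system on $\G$ with rows $J=I\cup K$ and
\[
f_{iv}(x)=\frac{a_{iv}x-1/d_i}{\Lambda},\qquad
f_{kv}(x)=\frac{\omega/d_k-c_{kv}x}{\Lambda}.
\]
These functions map $[0,1]$ into $[-1,1]$, and the system is feasible if $\omega\le\omega^*$. Apply Proposition~\ref{prop:system} with $\lambda=\delta/(10\Delta\Lambda^2)$. If $\omega\le\omega^*$, its output satisfies
\[
A\bar x\le(1+\delta)\one,\qquad C\bar x\ge(\omega-\delta/\Lambda)\one\ge(1-\delta)\omega\one.
\]
Let $x^\omega$ be $\bar x/(1+\delta)$, rounded down in binary with an error of at most $\delta/\Lambda^2$ in each coordinate. Rounding costs each party at most $\delta/\Lambda\le\delta\omega$. Hence, if $\omega\le\omega^*$,
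\begin{equation}\label{eq:test}
Ax^\omega\le\one,\qquad Cx^\omega\ge(1-3\delta)\omega\one.
\end{equation}

The circuit computes all the vectors $x^\omega$ in parallel. It checks \eqref{eq:test} for each of them, using one constant-size test per row and one AND gate. It outputs the vector with the largest $\omega$ that passes. The largest element of $\Omega$ not exceeding $\omega^*$ passes, and it is at least $\omega^*/(1+\delta)$. The output is therefore feasible and has value at least $\omega^*/(1+\varepsilon)$. Theorem~\ref{thm:main} follows.

\subsection{Generic circuits}

The construction uses the network only to know the degrees and to know which edges lie on which walks. A generic circuit can work this out first.

Number the edges at each node in the order of their other endpoints. As the degrees are bounded, the degrees and this numbering can be extracted from $A$ and $C$ in constant depth and polynomial size. A walk is then specified by its first node and a sequence of numbers from $\{1,\dots,\Delta\}$.

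Take $\zeta=1$ in Section~\ref{ssec:circuit}. For every first node, every sequence of length at most $2R$ and every possible last node, we compute one bit that says whether the walk exists and ends there. This table has polynomial size. The entries for lengths up to $2\ell$ follow from those for lengths up to $\ell$ in depth two, so the table is complete after $O(\log R)=O(\log\log n)$ layers.

Given the table, the data along any specified walk can be fetched in constant depth and polynomial size. Lemma~\ref{lem:sum} applies to the fetched bits, with the term $0$ for a walk that does not exist. The remaining operations of Sections~\ref{ssec:circuit} and~\ref{ssec:benefit} fetch their arguments in the same way and add constant depth. This proves Theorem~\ref{thm:loglog}.

\begin{thebibliography}{99}

\bibitem{Ajtai83} M.~Ajtai. $\Sigma^1_1$-formulae on finite structures. \emph{Ann. Pure Appl. Logic}, 24:1--48, 1983.

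\bibitem{Ajtai89} M.~Ajtai. First-order definability on finite structures. \emph{Ann. Pure Appl. Logic}, 45:211--225, 1989.

\bibitem{ABO} M.~Ajtai and M.~Ben-Or. A theorem on probabilistic constant depth computations. In \emph{Proc. STOC}, 1984.

\bibitem{AMSS} M.~Anderson, D.~van Melkebeek, N.~Schweikardt, and L.~Segoufin. Locality from circuit lower bounds. \emph{SIAM J. Comput.}, 41, 2012.

\bibitem{BIP} P.~Beame, R.~Impagliazzo, and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Comput. Complexity}, 7:325--345, 1998.

\bibitem{BGW} A.~Bernstein, A.~Gupta, and Z.~Wang. Distributed load balancing on unrelated machines. arXiv:2607.10075, 2026.

\bibitem{Charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. In \emph{Proc. APPROX}, 2000.

\bibitem{Cohen} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.}, 55:441--453, 1997.

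\bibitem{dV} T.~de Vos, L.~Wennmann, M.~Baumecker, Y.~Maus, and F.~Schager. Distributed Santa Claus via global rounding. arXiv:2604.27983, 2026.

\bibitem{EKM} E.~Even-Dar, S.~M. Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Math. Oper. Res.}, 34:726--736, 2009.

\bibitem{FHKS} P.~Flor\'een, M.~Hassinen, P.~Kaski, and J.~Suomela. Tight local approximation results for max-min linear programs. In \emph{Proc. Algosensors}, 2008. arXiv:0804.4815.

\bibitem{FKKS} P.~Flor\'een, J.~Kaasinen, P.~Kaski, and J.~Suomela. An optimal local approximation algorithm for max-min linear programs. In \emph{Proc. SPAA}, 2009. arXiv:0809.1489.

\bibitem{FKMS} P.~Flor\'een, P.~Kaski, T.~Musto, and J.~Suomela. Approximating max-min linear programs with local algorithms. In \emph{Proc. IPDPS}, 2008. arXiv:0710.1499.

\bibitem{FLSUW} Z.~F\"uredi, F.~Lazebnik, \'A.~Seress, V.~A. Ustimenko, and A.~J. Woldar. Graphs of prescribed girth and bi-degree. \emph{J. Combin. Theory Ser. B}, 64:228--239, 1995.

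\bibitem{KMW} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. The price of being near-sighted. In \emph{Proc. SODA}, 2006.

\bibitem{MRWZ} M.~W. Mahoney, S.~Rao, D.~Wang, and P.~Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. In \emph{Proc. ICALP}, 2016.

\bibitem{NJG} G.~Neu, A.~Jonsson, and V.~G\'omez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.

\bibitem{Todorov} E.~Todorov. Linearly-solvable Markov decision problems. In \emph{Proc. NIPS}, 2006.

\bibitem{YZ} Y.~Yoshida and Z.~Zhang. Sensitivity lower bounds via locally testable codes. arXiv:2606.31657, 2026.

\bibitem{Young} N.~E. Young. Sequential and parallel algorithms for mixed packing and covering. In \emph{Proc. FOCS}, 2001.

\end{thebibliography}

\end{document}
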